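\documentclass[american]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}
\title{Sharpened ReLU representations and their error bounds by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Lee's sharpened ReLU integral representation of a multivariate polynomial, and of his $L^{2}(\D)$ error bound for two-layer networks, with the same hypotheses and constants. One Gaussian integration by parts formula yields both the representation and the norms of its weights. No spherical harmonics, Funk--Hecke formula, harmonic extension or orthogonal expansion is needed. The representation also extends to distributions of the weights that are not spherically symmetric.
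\end{abstract}

\tableofcontents

\section{Introduction}

A standard way to show that a function is close to a small two-layer network is to write it as an integral of neurons and then sample from the integral \citep{barron}. Sampling gives an error of order $n^{-1/2}$ with $n$ neurons, so the work lies in finding an integral whose weights can be controlled. \citet{lee} recently found an explicit one for every polynomial, which he calls the \emph{sharpened} ReLU integral representation. He deduced an error bound, for any sub-Gaussian input distribution $\D$, in terms of the Fischer norms of the homogeneous components. These are Theorems~23 and~30 of his paper, and our purpose is to prove both by a direct argument.

We keep Lee's notation. The real polynomials on $\R^{d}$, $d\geq1$, form the space $\mathcal{P}_{d}$, and those that are homogeneous of degree $k$ form $\mathcal{P}_{d,k}$. Each $f\in\mathcal{P}_{d}$ is a finite sum $\sum_{k\geq0}f_{k}$ with $f_{k}\in\mathcal{P}_{d,k}$. To $p(x)=\sum_{\alpha}c_{\alpha}x^{\alpha}$ we associate a differential operator and the Fischer norm,
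\[
p(\partial)=\sum_{\alpha}c_{\alpha}\partial^{\alpha},\qquad\norm{p}_{F}^{2}=\sum_{\alpha}\alpha!\,c_{\alpha}^{2}.
\]

Lee obtains his representation in several stages. He reduces the problem to an integral equation, and diagonalizes its operator using the harmonic decomposition of polynomials and the Funk--Hecke formula. He then extends $f$ to a harmonic polynomial on $\R^{d+1}$, solves the equation there, and integrates out the added variable. He leaves open whether a more direct derivation exists \citep[Section~4.3]{lee}. The Fischer norms come from a separate expansion in Hermite polynomials. His Section~7 contains a short Gaussian argument, the closest precursor of ours, but it produces a network multiplied by $\exp(-\norm{x}^{2}/2)$ and so proves a different statement.

Our starting point is that, for $p\in\mathcal{P}_{d,k}$, differentiation in the weight $v$ gives
\[
p(\partial_{v})\ip{x}{v}^{k}=k!\,p(x).
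\]
We average this over a Gaussian $v$ and move the derivatives onto the density, where they produce exactly the sharpened version of $p$ (Lemma~\ref{lem:ibp}). The representation follows because a power of a ReLU is an integral of shifted ReLUs (Theorem~\ref{thm:rep}). The same lemma gives the Fischer norm, so it replaces all of the stages above as well as the Hermite expansion. To reach the error bound (Theorem~\ref{thm:bound}) we then follow Lee in using a tail estimate, Cauchy--Schwarz and sampling. These steps take a few lines each and are proved in full.

The ingredients have a long history. Differentiating a neuron in its weights to produce monomials is a device from the theory of universal approximation \citep{leshno,pinkus}. Lemma~\ref{lem:ibp} is the classical Rodrigues formula in integrated form, or equivalently an iteration of the identity of \citet{stein}; \citet{janzamin} give a version for general densities. Orthogonal polynomials serve as output weights in \citet{allenzhu}, who use Hermite polynomials to fit powers of a linear form, and in \citet{yehudai}, who use Legendre polynomials. \citet{damian} also pass from polynomials to ReLUs through powers of linear forms, with weights defined by the pseudo-inverse of a moment matrix. What we add is the observation that integration by parts gives Lee's representation, and hence his constants, exactly.

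\section{ReLU networks and integral representations}

Write $\varsigma(t)=\max\{t,0\}$. By a two-layer network with $n$ neurons we mean a function
\[
\hat{f}_{n}(x)=a+\frac{1}{n}\sum_{i=1}^{n}u_{i}\,\varsigma\left(\ip{x}{v_{i}}+b_{i}\right),\qquad a,u_{i},b_{i}\in\R,\quad v_{i}\in\R^{d}.
\]
Only non-positive biases $b=-s$ will be needed.

\begin{defn}[Integral representation]\label{def:rep}
Let $\nu$ be a $\sigma$-finite measure on $\R^{d}\times[0,\infty)$, let $u$ be a measurable function on this space, and put $\phi(x;v,s)=u(v,s)\varsigma(\ip{x}{v}-s)$. We call $(\nu,a,u)$ a ReLU integral representation of $f$ if
\[
f(x)=a+\int\phi(x;z)\,\nu(\dd z)
\]
for every $x\in\R^{d}$, with the integral converging absolutely.
\end{defn}

A representation is turned into a finite network by Maurey's sampling argument \citep{pisier,barron}, whose proof we recall in Appendix~\ref{sec:sampling}.

\begin{prop}\label{prop:sampling}
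Let $(\nu,a,u)$ represent $f$, and let $\D$ be a distribution on $\R^{d}$ for which $M=\int\norm{\phi(\cdot;z)}_{L^{2}(\D)}\nu(\dd z)$ is finite. For every $n\geq1$, some two-layer network with $n$ neurons satisfies
\[
\Vert\hat{f}_{n}-f\Vert_{L^{2}(\D)}^{2}\leq\frac{1}{n}\left\{M^{2}-\norm{f-a}_{L^{2}(\D)}^{2}\right\}.
\]
\end{prop}

The biases will be integrated against the following measures on $[0,\infty)$:
\[
\varrho=\delta_{0}+\mathrm{Leb},\qquad\varrho_{1}=\delta_{0},\qquad\varrho_{k}(\dd s)=\frac{s^{k-2}}{(k-2)!}\,\dd s\quad(k\geq2).
\]
Since $\int_{0}^{t}(t-s)s^{k-2}\dd s=t^{k}/\{k(k-1)\}$ for $t>0$ and $k\geq2$, we have
\begin{equation}\label{eq:power}
\int\varsigma(t-s)\,\varrho_{k}(\dd s)=\frac{\varsigma(t)^{k}}{k!},\qquad t\in\R,\quad k\geq1.
\end{equation}

\section{A direct derivation of the sharpened representation}

\subsection{The representation}

Fix $\sigma>0$, let $\mu=N(0,\sigma^{2}I_{d})$ and let $V\sim\mu$. The sharpened version of a polynomial $p$ is the finite sum
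\[
p^{\sharp}=\exp\left(-\frac{\sigma^{2}}{2}\Delta\right)p=\sum_{j\geq0}\frac{(-\sigma^{2}/2)^{j}}{j!}\Delta^{j}p.
\]
The Laplacian lowers degrees by two. Hence, for $p\in\mathcal{P}_{d,k}$, the difference $p^{\sharp}-p$ has degree less than $k$, and $p^{\sharp}(-v)=(-1)^{k}p^{\sharp}(v)$.

\begin{thm}[{\citealp[Theorem~23]{lee}}]\label{thm:rep}
Every $f\in\mathcal{P}_{d}$ has the ReLU integral representation $(\mu\otimes\varrho,f(0),u)$, where
\[
u(v,0)=\frac{2}{\sigma^{2}}f_{1}^{\sharp}(v),\qquad u(v,s)=2\sum_{k\geq2}\frac{s^{k-2}}{(k-2)!\,\sigma^{2k}}f_{k}^{\sharp}(v)\quad(s>0).
\]
\end{thm}

\begin{proof}
Let $k\geq1$. We use in turn identity \eqref{eq:reproduce} of Lemma~\ref{lem:ibp} below, the fact that $f_{k}^{\sharp}(v)\ip{x}{v}^{k}$ is even in $v$, and \eqref{eq:power}:
\begin{align*}
\sigma^{2k}f_{k}(x) & =\E\left[f_{k}^{\sharp}(V)\frac{\ip{x}{V}^{k}}{k!}\right]=2\,\E\left[f_{k}^{\sharp}(V)\frac{\varsigma(\ip{x}{V})^{k}}{k!}\right]\\
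 & =2\iint f_{k}^{\sharp}(v)\,\varsigma(\ip{x}{v}-s)\,\varrho_{k}(\dd s)\,\mu(\dd v).
\end{align*}
The last integral converges absolutely, by \eqref{eq:power} and the finiteness of Gaussian moments. Summing over $k$ proves the claim, because
\begin{equation}\label{eq:u}
u(v,s)\,\varrho(\dd s)=2\sum_{k\geq1}\sigma^{-2k}f_{k}^{\sharp}(v)\,\varrho_{k}(\dd s).
\end{equation}
\end{proof}

\subsection{Gaussian integration by parts}

\begin{lem}\label{lem:ibp}
For $p\in\mathcal{P}_{d,k}$ and $q\in\mathcal{P}_{d}$,
\begin{equation}\label{eq:ibp}
\E\left[p^{\sharp}(V)q(V)\right]=\sigma^{2k}\,\E\left[(p(\partial)q)(V)\right].
\end{equation}
In particular,
\begin{align}
\E\left[p^{\sharp}(V)\ip{x}{V}^{k}\right] & =\sigma^{2k}k!\,p(x),\qquad x\in\R^{d},\label{eq:reproduce}\\
\E\left[p^{\sharp}(V)^{2}\right] & =\sigma^{2k}\norm{p}_{F}^{2}.\label{eq:norm}
\end{align}
\end{lem}

\begin{proof}
Let $w$ be the density of $\mu$, so that $v_{i}w=-\sigma^{2}\partial_{i}w$. For any polynomial $r$, the product rule gives $\Delta^{j}(v_{i}r)=v_{i}\Delta^{j}r+2j\,\partial_{i}\Delta^{j-1}r$ for $j\geq1$, and therefore
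\[
(v_{i}r)^{\sharp}\,w=\left(v_{i}r^{\sharp}-\sigma^{2}\partial_{i}r^{\sharp}\right)w=-\sigma^{2}\partial_{i}\left(r^{\sharp}w\right).
\]
Starting from $1^{\sharp}=1$ and building each monomial one factor at a time, we obtain $p^{\sharp}w=(-\sigma^{2})^{k}p(\partial)w$. Multiplying by $q$ and integrating by parts $k$ times gives \eqref{eq:ibp}; the Gaussian decay of $w$ and its derivatives removes all boundary terms.

For \eqref{eq:reproduce}, take $q(v)=\ip{x}{v}^{k}$, which has $\partial^{\alpha}q=k!\,x^{\alpha}$ whenever $|\alpha|=k$. For \eqref{eq:norm}, take $q=p^{\sharp}$. The operator $p(\partial)$ annihilates $p^{\sharp}-p$, and $p(\partial)p=\norm{p}_{F}^{2}$ because $\partial^{\alpha}v^{\beta}=\alpha!\,\mathbf{1}_{\alpha=\beta}$ whenever $|\alpha|=|\beta|$.
\end{proof}

\begin{rem}\label{rem:density}
Theorem~\ref{thm:rep} depends very little on $\mu$ being Gaussian. Let $\mu$ have any positive, even density $w$ in the Schwartz class, and put $g_{k}=(-1)^{k}\{f_{k}(\partial)w\}/w$. Then $g_{k}(-v)=(-1)^{k}g_{k}(v)$, and integration by parts gives $\int g_{k}(v)\ip{x}{v}^{k}\mu(\dd v)=k!\,f_{k}(x)$. The theorem and its proof therefore hold with $g_{k}$ in place of $\sigma^{-2k}f_{k}^{\sharp}$.
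\end{rem}

\section{Error bounds for sub-Gaussian inputs}

From now on we take $\sigma=1$. Then $\norm{V}^{2}$ is $\chi^{2}(d)$, with moments
\[
m_{d,k}=\E\norm{V}^{2k}=d(d+2)\cdots(d+2k-2)=2^{k}\,\frac{\Gamma(k+\frac{d}{2})}{\Gamma(\frac{d}{2})}.
\]
The assumption on the inputs is the tail inequality by which Lee defines a sub-Gaussian distribution with mean $0$.

\begin{defn}
A distribution $\D$ on $\R^{d}$ is sub-Gaussian with variance proxy $\sigma_{X}^{2}$ if $X\sim\D$ satisfies $\mathbb{P}(\ip{X}{\theta}\geq t)\leq\exp\{-t^{2}/(2\sigma_{X}^{2})\}$ for all $t\geq0$ and all unit vectors $\theta$.
\end{defn}

\begin{thm}[{\citealp[Theorem~30]{lee}}]\label{thm:bound}
Let $\D$ be sub-Gaussian with variance proxy $\sigma_{X}^{2}$, let $f\in\mathcal{P}_{d}$ and let $a=f(0)$. For every $n\geq1$, some two-layer network with $n$ neurons satisfies
\begin{align*}
\Vert\hat{f}_{n}-f\Vert_{L^{2}(\D)} & \leq\frac{1}{\sqrt{n}}\Bigg\{\bigg(\sum_{k\geq1}C_{d,k}\norm{f_{k}}_{F}\bigg)^{2}-\norm{f-a}_{L^{2}(\D)}^{2}\Bigg\}^{1/2}\\
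 & \leq\frac{1}{\sqrt{n}}\sum_{k\geq1}C_{d,k}\norm{f_{k}}_{F}.
\end{align*}
Here $C_{d,1}=2^{3/2}\sigma_{X}d^{1/2}$ and, for $k\geq2$,
\begin{equation}\label{eq:C}
C_{d,k}=2^{\frac{3k-1}{2}}\sigma_{X}^{k}\,\frac{\Gamma(\frac{k-1}{2})}{(k-2)!}\,\frac{\Gamma(k+\frac{d}{2})^{1/2}}{\Gamma(\frac{d}{2})^{1/2}}\leq\sigma_{X}^{k}\sqrt{2k}\left(2e\cdot\frac{d+k-1}{k}\right)^{k/2}.
\end{equation}
\end{thm}

\begin{proof}
We first put the constants in a single form. Let $I_{k}=\int e^{-s^{2}/4}\varrho_{k}(\dd s)$. Then $I_{1}=1$ and $I_{k}=2^{k-2}\Gamma(\frac{k-1}{2})/(k-2)!$ for $k\geq2$, so
\[
C_{d,k}=2^{3/2}I_{k}\,\sigma_{X}^{k}\,m_{d,k}^{1/2},\qquad k\geq1.
\]
Now consider the quantity $M$ of Proposition~\ref{prop:sampling} for the representation in Theorem~\ref{thm:rep}. We use \eqref{eq:u}, then Lemma~\ref{lem:tail} below with $Y=\ip{X}{v}$ and $\tau=\sigma_{X}\norm{v}$, and finally Cauchy--Schwarz with \eqref{eq:norm}:
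\begin{align}
M & \leq2\sum_{k\geq1}\iint\big|f_{k}^{\sharp}(v)\big|\norm{\varsigma(\ip{\cdot}{v}-s)}_{L^{2}(\D)}\varrho_{k}(\dd s)\,\mu(\dd v)\label{eq:M}\\
 & \leq\sum_{k\geq1}2^{3/2}I_{k}\,\sigma_{X}^{k}\,\E\left[\big|f_{k}^{\sharp}(V)\big|\norm{V}^{k}\right]\leq\sum_{k\geq1}C_{d,k}\norm{f_{k}}_{F}.\nonumber
\end{align}
Proposition~\ref{prop:sampling} gives the required network.

For the inequality in \eqref{eq:C}, we have $m_{d,k}\leq(d+k-1)^{k}$ by the arithmetic-geometric mean inequality. The duplication formula and Stirling's bound $\Gamma(y)\geq\sqrt{2\pi/y}\,(y/e)^{y}$ give $I_{k}=\sqrt{\pi}/\Gamma(\frac{k}{2})\leq\frac{1}{2}\sqrt{k}\,(2e/k)^{k/2}$.
\end{proof}

\begin{lem}\label{lem:tail}
Let $\tau>0$, and suppose that $\mathbb{P}(Y\geq t)\leq e^{-t^{2}/(2\tau^{2})}$ for all $t\geq0$. Then
\[
\int\left\{\E\left[\varsigma(Y-s)^{2}\right]\right\}^{1/2}\varrho_{k}(\dd s)\leq\sqrt{2}\,I_{k}\,\tau^{k},\qquad k\geq1.
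\]
\end{lem}

\begin{proof}
Since $(s+t)^{2}\geq s^{2}+t^{2}$ for $s,t\geq0$,
\[
\E\left[\varsigma(Y-s)^{2}\right]=\int_{0}^{\infty}2t\,\mathbb{P}(Y>s+t)\,\dd t\leq e^{-\frac{s^{2}}{2\tau^{2}}}\int_{0}^{\infty}2te^{-\frac{t^{2}}{2\tau^{2}}}\dd t=2\tau^{2}e^{-\frac{s^{2}}{2\tau^{2}}}.
\]
Take square roots, and note that $\int e^{-s^{2}/(4\tau^{2})}\varrho_{k}(\dd s)=\tau^{k-1}I_{k}$ by scaling.
\end{proof}

\begin{rem}\label{rem:ball}
For bounded inputs, exchanging the last two steps in the estimate of $M$ removes the dimension. Let $\D$ be any distribution on $\{\norm{x}\leq R\}$, and let $X\sim\D$ be independent of $V$. Given $X$, the variable $\ip{X}{V}$ is $N(0,\norm{X}^{2})$, so Lemma~\ref{lem:tail} applies to $Y=\ip{X}{V}$ with $\tau=R$. Cauchy--Schwarz in $v$, applied directly to \eqref{eq:M}, gives
\[
M\leq2\sum_{k\geq1}\norm{f_{k}}_{F}\int\left\{\E\left[\varsigma(Y-s)^{2}\right]\right\}^{1/2}\varrho_{k}(\dd s)\leq\sum_{k\geq1}\frac{\sqrt{8\pi}\,R^{k}}{\Gamma(\frac{k}{2})}\norm{f_{k}}_{F}.
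\]
The error bound of Theorem~\ref{thm:bound} thus holds with $\sqrt{8\pi}R^{k}/\Gamma(\frac{k}{2})$ in place of $C_{d,k}$.
\end{rem}

\section{Discussion}

The proof explains the two distinctive features of Lee's results. The backward heat operator appears because it describes the action of $p(\partial)$ on a Gaussian density. The Fischer norm appears because its square is $p(\partial)p$. Spherical symmetry is not needed for a representation of this kind (Remark~\ref{rem:density}), which addresses Lee's question about accommodating other distributions $\mu$. We have not studied whether a non-Gaussian choice can improve the constants.

Identity \eqref{eq:reproduce} also supplies a link with the exponential kernel that \citet[Section~7]{lee} suggests without developing. His second representation rests on the formula $\E[f^{\sharp}(V)e^{\ip{x}{V}}]=e^{\norm{x}^{2}/2}f(x)$. For $f\in\mathcal{P}_{d,k}$, the terms of degree $k$ in $x$ on the two sides give \eqref{eq:reproduce}. Using a separate bias measure $\varrho_{k}$ for each degree selects just these terms, which is why the sharpened representation needs no Gaussian factor outside the network.

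\appendix

\section{Sampling a finite network}\label{sec:sampling}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Let $\ell(z)=\norm{\phi(\cdot;z)}_{L^{2}(\D)}$. By Tonelli's theorem, the set $\{\ell=0\}$ contributes nothing to $\int\phi(x;z)\nu(\dd z)$ for $\D$-almost every $x$. If $M=0$, the constant network $a$ therefore suffices. Otherwise, draw $Z_{1},\ldots,Z_{n}$ independently from $\ell(z)\nu(\dd z)/M$ and put $\psi_{i}=M\phi(\cdot;Z_{i})/\ell(Z_{i})$. Each $\psi_{i}$ is a neuron with $L^{2}(\D)$ norm $M$, and $\E[\psi_{i}(x)]=f(x)-a$ for $\D$-almost every $x$. Hence $\hat{f}_{n}=a+\frac{1}{n}\sum_{i}\psi_{i}$ satisfies
\[
\E\Vert\hat{f}_{n}-f\Vert_{L^{2}(\D)}^{2}=\frac{1}{n}\int\operatorname{var}(\psi_{1}(x))\,\D(\dd x)=\frac{1}{n}\left\{M^{2}-\norm{f-a}_{L^{2}(\D)}^{2}\right\},
\]
and some realization has squared error no larger than this mean.
\end{proof}

\section{Eigenvalues of Lee's integral operator}

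Although they are not used above, the eigenvalues in Theorem~9 of \citet{lee} also follow from Lemma~\ref{lem:ibp}. Let $\eta$ be a spherically symmetric distribution with all moments finite, and let $T_{\eta}g(x)=\int g(\ip{x}{v}v)\,\eta(\dd v)$. Take $g(x)=\norm{x}^{2i}h(x)$ with $h\in\mathcal{P}_{d,k}$ harmonic, and put $j=k+2i$. For $V\sim N(0,I_{d})$, the direction $U=V/\norm{V}$ is uniform on the sphere and independent of $\norm{V}$. By homogeneity,
\[
T_{\eta}g(x)=\E\left[h(U)\ip{x}{U}^{j}\right]\int\norm{v}^{2j}\eta(\dd v).
\]
Since $h^{\sharp}=h$, identity \eqref{eq:ibp} gives
\begin{align*}
m_{d,k+i}\,\E\left[h(U)\ip{x}{U}^{j}\right] & =\E\left[h(V)\ip{x}{V}^{j}\right]\\
 & =\frac{j!}{(2i)!}\,h(x)\,\E\left[\ip{x}{V}^{2i}\right]=\frac{j!}{2^{i}\,i!}\,g(x).
\end{align*}
Thus $T_{\eta}g=\lambda g$ with
\[
\lambda=\frac{(k+2i)!\,\Gamma(\frac{d}{2})}{2^{k+2i}\,i!\,\Gamma(k+i+\frac{d}{2})}\int\norm{v}^{2(k+2i)}\eta(\dd v),
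\]
which is the value Lee computes from the Funk--Hecke formula.

\end{document}
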